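# Near-optimal directed binary hierarchies for arbitrary dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lerman and Kuntz proved that a directed ultrametric compatible with a given total order determines a unique valuated directed binary hierarchy. We remove the assumptions on the data. An arbitrary asymmetric dissimilarity indicates at most one directed split of each pair and of each triple. A hierarchy makes an error on such a set unless it induces the indicated split. For every fixed ε > 0, we construct in deterministic polynomial time a directed binary hierarchy whose number of errors is at most 1 + ε times the minimum. Computing the minimum exactly is NP-hard. For a directed ultrametric the minimum is zero, and the hierarchy of Lerman and Kuntz is recovered. With directions ignored, the proof gives a polynomial-time approximation scheme for minimum rooted triplet inconsistency on dense inputs.

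**Key-words:** Directed binary hierarchies, Directed ultrametrics, Rooted triplets, Approximation schemes, Local search

## 1 Introduction

Hierarchical classification rests on the equivalence between dendrograms and ultrametrics [15]. For asymmetric data, such as strengths of association rules, Gras and Kuntz [11] use binary hierarchies in which each merger has a direction. Lerman and Kuntz [18] proved the corresponding equivalence. Their Theorem 5 starts from a total order and a compatible dissimilarity in which every directed triangle is isosceles with a strictly shorter base. It constructs the unique directed binary hierarchy representing these data. A single cycle of directions, or a single failed equality, makes the theorem inapplicable.

Exact representation theorems have since been given for quasi-ultrametrics [5] and for systems of binary relations [13]. For imperfect symmetric data, the number of entries that must be changed to obtain an ultrametric can be approximated within a constant factor [7, 8].

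The work closest to ours concerns undirected trees and rooted triplets. Exact consistency of a set of triplets is decidable in polynomial time [1]. An input is *dense* if it contains a triplet on every three elements. Minimizing the number of violated triplets is NP-hard even for dense inputs, and a ratio of n − 2 is known for n elements [4]. The dense problem also has parameterized algorithms and small kernels [12, 19], but we know of no earlier constant-factor approximation. Approximation schemes for maximizing agreements, based on [14] (see [4]), lose an additive term εn³. They therefore give no ratio for the number of errors when the data are nearly consistent.

In this paper the input is any dissimilarity table, with no order given and no inequality assumed. We count the pairs and triples whose split in the hierarchy is not supported by the table (Definition 4). This criterion uses only comparisons between entries, and a set with no supported split counts as an error for every hierarchy. **For every fixed ε > 0, we find in polynomial time a directed binary hierarchy with at most 1 + ε times the least possible number of errors.** The zero-error case contains the theorem of [18]. The undirected version is an approximation scheme for dense triplet inconsistency.

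The general plan is due to Kenyon-Mathieu and Schudy [17]. They ranked tournaments by combining moves of single elements, recursive splitting and additive approximation. Karpinski and Schudy [16] extended their result to "fragile" ranking constraints of higher arity. Both works optimize over linear orders. The new ingredient here is an inequality for binary trees (Theorem 2): a locally stable hierarchy can be beaten only by a small fraction of its distance to the competitor.

Section 2 describes hierarchies through their traces on pairs and triples. Section 3 defines the errors, treats the exact case and proves NP-hardness. Section 4 gives the construction and its analysis, ending with the main result, Theorem 4. Section 5 discusses what remains open.

## 2 Directed hierarchies and their traces

This section shows that a hierarchy is determined by the way it splits pairs and triples, and describes the effect of attaching a leaf. Throughout, $E$ is a set of $n\ge2$ elements.

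**Definition 1** *A* directed fork *on a set $t$ is an ordered pair $(X,Y)$ of disjoint non-empty sets with union $t$. A* hierarchy *on a finite set is a rooted binary tree having this set as its leaves, in which the two children of each internal node are labelled left and right.*

The leaves below a node form a *cluster*. Each internal node carries the fork formed by its left and right clusters. These families of forks are the complete directed binary hierarchies of [18]. A *strict valuation* assigns positive numbers to the forks, strictly increasing towards the root. We write $T|Z$ for the hierarchy induced by $T$ on a subset $Z$.

**Definition 2** *A set is* small *if it has two or three elements. The* trace *of $T$ on a small set $t$ is $T[t]=(X\cap t,Y\cap t)$, where $(X,Y)$ is the fork at the lowest common ancestor of $t$. A small set is* discordant *for $U$ and $V$ if $U[t]\ne V[t]$. The number of discordant sets is $\Delta(U,V)$.*

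We write $T[x,y,z]$ for $T[\{x,y,z\}]$ and allow repetitions. Singletons are never discordant. Traces are preserved by restriction, and we use two further immediate facts.

- **(F1)** Exactly $6\Delta(U,V)$ triples $(x,y,z)\in E^3$ have a discordant underlying set.
- **(F2)** If $U[t]=V[t]$ and this fork separates $x$ from $y$, then $U[x,y]=V[x,y]$.

**Proposition 1** *If $\Delta(U,V)=0$, then $U=V$.*

*Proof:* The traces on pairs give the left-to-right order of the leaves. Let $y$ and $z$ be the first and last leaves. An element $x$ lies in the left component of the root fork exactly when the trace on $\{x,y,z\}$ puts it with $y$. This determines the root fork, and induction applies to its components. □

**Proposition 2** *Let $T$ be a hierarchy on $Z$, and let $P$ be its smallest cluster containing $a,b\in Z$. Obtain $T'$ by attaching a new leaf $x$ as the sibling of $P$, on side $\sigma$. Let $p,q\in Z$.*

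1. *If $a=b$, then $P=\{a\}$. Otherwise $p\in P$ if and only if $T[a,b,p]$ separates $a$ from $b$.*
2. *If $p,q\in P$, then $T'[x,p,q]$ has the component $\{x\}$ on side $\sigma$. Otherwise it puts $x,p,q$ on the sides where $T[a,p,q]$ puts $a,p,q$, respectively.*

*Proof:* For $a\neq b$, the trace separates $a$ from $b$ exactly when $\{a,b,p\}$ and $\{a,b\}$ have the same lowest common ancestor. This gives 1. The first case of 2 is clear. In the second, $\{x,p,q\}$ and $\{a,p,q\}$ have the same lowest common ancestor in $T'$, strictly above the cluster $P\cup\{x\}$. □

## 3 Directed ultrametrics and arbitrary tables

We now define the errors of a hierarchy. Directed ultrametrics admit a hierarchy without error, while the minimum for general data is NP-hard to compute.

**Definition 3** *A* table *assigns a value $d(x,y)\in(0,\infty]$ to each ordered pair of distinct elements of $E$. It is a* directed ultrametric *if, for some total order, $d(x,y)<d(y,x)$ whenever $x<y$, and all $x<y<z$ satisfy*
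$$d(x,y)<d(x,z)=d(y,z)\quad\text{or}\quad d(y,z)<d(x,y)=d(x,z).$$

The compatible directed ultrametrics of [18] have these properties, by Definition 4 and Theorem 2 of that paper.

**Definition 4** *A table $d$* supports *a fork $(X,Y)$ on a small set if, for all $x\in X$ and $y\in Y$:*

1. *$d(x,y)<d(y,x)$;*
2. *if $X$ or $Y$ is a pair $\{a,b\}$, then $\min\{d(a,b),d(b,a)\}<d(x,y)$.*

*An* error *of $T$ is a small set $t$ such that $T[t]$ is not supported. We write $\mathrm{err}_d(T)$ for the number of errors, and $\mathrm{opt}(d)$ for its minimum over all hierarchies on $E$.*

At most one fork on each small set is supported. Indeed, a component with two elements must be the unique closest pair, and condition 1 fixes the direction.

**Proposition 3** *If $\mathrm{opt}(d)=0$, the hierarchy without error is unique, and*
$$\nu(X,Y)=\max\{d(x,y):x\in X,\ y\in Y\}$$
*is a strict valuation of it. If $d$ is a directed ultrametric, then $\mathrm{opt}(d)=0$, and $d$ equals $\nu(X,Y)$ throughout $X\times Y$ for each fork.*

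*Proof:* Uniqueness follows from Proposition 1. Suppose that $(X',Y')$ lies inside the component $X$ of $(X,Y)$. For $a\in X'$, $b\in Y'$ and $y\in Y$, the traces on $\{a,b\}$ and $\{a,b,y\}$ are supported. Hence $d(a,b)<d(a,y)\le\nu(X,Y)$. The component $Y$ is treated symmetrically.

Let $d$ be a directed ultrametric on $x_1<\dots<x_n$, and call the numbers $d(x_i,x_{i+1})$ gaps. For $i<j$, induction shows that $d(x_i,x_j)$ is the largest gap between $x_i$ and $x_j$. In any interval the largest gap is unique, since two largest gaps with indices $i<j$ would give $d(x_i,x_{i+1})=d(x_{i+1},x_{j+1})$. Split recursively at the largest gap. Then $d$ is constant across each fork and strictly smaller on the forks below it, so every trace is supported. □

**Theorem 1** *Computing $\mathrm{opt}(d)$ is NP-hard.*

*Proof:* It is NP-hard to compute the least number $f$ of arcs whose deletion makes a tournament acyclic [2, 6]. Take a tournament on $P=\{1,\dots,k\}$, and put $K=\binom k2$ and $M=k^3$. Add disjoint sets $Z_1,Z_2$ of size $M$. Equip their union with a directed ultrametric whose forward values are below 1. For $x\in P$, set
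$$d(x,z)=x+1\quad(z\in Z_1),\qquad d(x,z)=k+2-x\quad(z\in Z_2).$$
Set $d(x,y)=k+2$ for each arc $x\to y$. All remaining entries are $\infty$.

For an arc $x\to y$, the fork $(\{x\},\{y,z\})$ is supported for all $z$ in one of $Z_1,Z_2$. For $z$ in the other, no fork on $\{x,y,z\}$ is supported.

Start from the error-free hierarchy on $Z_1\cup Z_2$. Attach the elements of $P$ successively above the root, on the left, so that their final order has $f$ backward arcs. This makes $M(K+f)$ errors, plus fewer than $M$ errors inside $P$.

Conversely, fix a hierarchy $T$, and let $e_z$ count its errors $\{x,y,z\}$ with distinct $x,y\in P$. Call $(z,z')\in Z_1\times Z_2$ *bad* if $\{x,z,z'\}$ is an error for some $x\in P$. For a pair that is not bad, some cluster contains $z,z'$ and avoids $P$. So $z$ and $z'$ occupy the same position relative to $P$. The arcs $x\to y$ with $T[x,y,z]=(\{x\},\{y,z\})$ form an acyclic set, and each is supported for just one of $z,z'$. Hence $e_z+e_{z'}\ge 2K-(K-f)=K+f$. If there are $b$ bad pairs, summation gives
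$$\mathrm{err}_d(T)\ge b+(M^2-b)\frac{K+f}{M}\ge M(K+f).$$
Therefore $f=\lfloor\mathrm{opt}(d)/M\rfloor-K$. □

## 4 Directed binary hierarchy associated with an arbitrary table

The hierarchy is improved by two operations: moving one element, and rebuilding the part between two nested clusters. We analyse them for general bounded costs.

### 4.1 Definitions

**Definition 5** *A* cost system *gives a number $c_t(f)\in[0,1]$ for each small set $t$ and each fork $f$ on $t$. The cost of $T$ is $c(T)=\sum_t c_t(T[t])$. The system is* separating *if $c_t(f)+c_t(f')\ge\frac12$ whenever $f\ne f'$.*

Separation plays the role of fragility in [16]. The cost $\mathrm{err}_d$ is separating. Every cost system satisfies $|c(U)-c(V)|\le\Delta(U,V)$.

A *move* of $x$ deletes this leaf and attaches it again as the left or right sibling of any cluster. It preserves the traces of sets not containing $x$.

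**Definition 6** *A* window *of $U$ is a pair $W=(K,H)$ of disjoint sets such that $K\neq\emptyset$, the set $S=K\cup H$ is a cluster, and $H$ is either empty or a cluster with $|H|\ge|S|/3$. We put*
$$\ell=|K|,\qquad m=|S|,\qquad \mathrm{vol}(W)=\ell^2m.$$

Contracting $H$ to a leaf $*$ turns $U|S$ into a hierarchy on $K\cup\{*\}$. When $H$ is empty, $*$ is absent and statements about it are void.

Replace the contracted hierarchy by any hierarchy on the same leaves, keeping $U|H$ and the part of $U$ outside $S$. The result is a *variant* of $U$ in $W$. Only small subsets of $S$ that meet $K$ can change their trace. We call them the *sets of $W$*.

### 4.2 Rebuilding a window

The next lemma adapts two known techniques: the reduction of a tree to a bounded frame [14], and exhaustive sampling [3, 10].

**Lemma 1** *Let $W$ be a window and $0<\eta\le1$. A variant whose cost exceeds the least cost of a variant by at most $\eta\,\mathrm{vol}(W)$ can be found deterministically in time $n^{\mathrm{poly}(1/\eta)}$. It can also be found with probability at least $1/2$ in time $2^{\mathrm{poly}(1/\eta)}n^{O(1)}$. Arithmetic operations on costs count as single steps.*

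*Proof:* Put $k=\lceil4/\eta\rceil$ and $v=\mathrm{vol}(W)$. In this proof, costs are summed only over the sets of $W$.

*Reduction to an assignment.* A *frame* is a hierarchy on $*$ and at most $2k$ auxiliary leaves. A *place* is a node of the frame together with a side. There are at most $10k$ places.

Let $\pi$ assign a place to each element of $K$. Attach each element to the edge above its node, on its side, adding an edge above the root for this purpose. Elements sharing a node are attached in any order. Deleting the auxiliary leaves gives a variant $V_\pi$.

If the elements of $t\cap K$ have distinct nodes, their places determine the trace on $t$. Put $F_t(\pi)=c_t(V_\pi[t])$ in that case, and $F_t(\pi)=1$ otherwise. The sum $F=\sum_tF_t$ satisfies $F(\pi)\ge c(V_\pi)$.

Let $V$ be a best variant and $b=\lfloor\ell/(2k)\rfloor+1$. Read $K$ from left to right in $V$, and mark the first element and every $b$-th element after it. Give each of these at most $2k$ elements an auxiliary sibling. Restriction to the auxiliary leaves and $*$ defines a frame. Restriction to these leaves and $x$ defines a place $\pi(x)$.

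No marked element lies between two unmarked elements with the same place. Hence each node receives at most $2(b-1)+1\le\ell/k+1$ elements. So at most $\ell^2/(2k)$ pairs share a node, and each pair lies in fewer than $m$ sets of $W$. For this frame,
$$\min F\le c(V)+v/(2k).$$

*Finding the assignment.* Divide $K$ into groups $G_1,\dots,G_k$ of size at most $\lceil\ell/k\rceil$. For the analysis, start from a minimizer of $F$ and revise the groups in turn.

At turn $j$, take $x\in G_j$ and a place $\alpha$. Let $F^x(\alpha)$ be the sum of the $F_t$ with $t\cap G_j=\{x\}$, evaluated with $x$ at $\alpha$ and the other elements at their current places. Grouping by $|t\cap K|$ gives
$$F^x(\alpha)=g+\sum_{p\in K}g_p+\sum_{p,q\in K}g_{pq}.$$
Here $g$ depends only on $x$ and $\alpha$. The term $g_p\in[0,m]$ also depends on the place of $p$, and $g_{pq}\in[0,1]$ on the places of $p$ and $q$.

Draw $s=100k^4$ independent uniform pairs $(p,q)\in K^2$. Estimate $F^x(\alpha)$ by $g$ plus the sample mean of $\ell g_p+\ell^2g_{pq}$. The sampled terms lie in $[0,2\ell m]$, so the expected absolute error is at most $\ell m/\sqrt s$.

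Give each $x\in G_j$ a place minimizing its estimate. This increases $F^x$ by at most the sum of the absolute errors over all places, which has expectation at most $\ell m/k$. Over all turns, sets with two elements in the group being revised add at most $v/(2k)$.

The total increase of $F$ is non-negative and has expectation at most $3v/(2k)$. With probability at least $1/2$ it is at most $3v/k$. The resulting variant then costs at most $c(V)+4v/k\le c(V)+\eta v$.

The final assignment is determined by the $2ks$ drawn elements and their places at the time they were drawn. We may therefore try all $2^{O(k)}$ frames and all lists of $2ks$ places, and keep the cheapest variant. Trying all $\ell^{2ks}$ samples as well makes the procedure deterministic. □

### 4.3 Algorithmic construction

**Algorithm ADH (Approximate Directed Hierarchy), with parameter $\eta$**

```
U := any hierarchy on E
repeat
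    list all hierarchies obtained from U by one move
    for each window of U, add the variant given by Lemma 1
    if a listed hierarchy is cheaper than U, replace U by it
until no replacement is made
return U
```

There are $O(n^2)$ moves and $O(n^2)$ windows in each round. With the deterministic version of Lemma 1, the output is stable in the following sense.

**Definition 7** *A hierarchy $U$ is* $\eta$-stable *if no move lowers its cost, and $c(U)\le c(V)+\eta\,\mathrm{vol}(W)$ for every window $W$ and every variant $V$ in $W$.*

### 4.4 Illustration

Consider the following table.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $x_1$ | – | 0.1 | 0.5 | 0.6 |
| $x_2$ | 0.9 | – | 0.4 | 0.7 |
| $x_3$ | 0.9 | 0.9 | – | 0.2 |
| $x_4$ | 0.9 | 0.9 | 0.9 | – |

No directed triangle is isosceles, so the theorem of [18] does not apply. Yet the hierarchy $(x_1\to x_2)\to(x_3\to x_4)$ has no error. Proposition 3 gives its forks the values 0.1, 0.2 and 0.7.

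Now exchange $d(x_1,x_4)$ and $d(x_4,x_1)$. The triples $\{x_1,x_2,x_4\}$ and $\{x_1,x_3,x_4\}$ no longer have a supported fork. The cycle $x_1\to x_2\to x_4\to x_1$ forces a further error on a pair. The same hierarchy has exactly three errors, so it remains optimal.

### 4.5 Properties

In Lemmas 2 and 3, $V$ is a variant of $U$ in a window $W=(K,H)$. We put
$$D=\Delta(U,V),\qquad \delta=D/(\ell^2m),$$
and let $\deg(x)$ be the number of discordant sets containing $x$. Neither lemma assumes stability.

The first lemma says that, when $\delta$ is small, the position of any element in $V$ can be imitated in $U$. Its proof uses the sample compression argument of Littlestone and Warmuth (see [9]).

**Lemma 2** *There is an absolute constant $\delta_1\in(0,1/648]$ with the following property. If $0<\delta\le\delta_1$ and $x\in K$, some move of $x$ turns $U$ into a variant $U'$ in $W$ such that $U'[t]\ne V[t]$ for at most $3\delta^{1/16}\ell m$ small sets $t$ containing $x$.*

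*Proof:* If $K=\{x\}$, take $U'=V$. Otherwise $K'=K\setminus\{x\}$ has at least $\ell/2$ elements. We work with $H$ contracted to $*$. Call the window *thick* if $\ell\ge\sqrt\delta\,m$. This always holds when $H$ is empty.

Let $p,q,r$ be independent uniform elements of $K'$. By (F1) and $|H|\ge m/3$, the sets $\{p,q,*\}$ and $\{p,*\}$ are each discordant with probability at most $108\delta$. In a thick window, $\{p,q,r\}$ is discordant with probability at most $48\delta m/\ell\le48\sqrt\delta$.

*The sample.* Draw $s=\lfloor\delta^{-1/8}\rfloor$ independent uniform pairs $(p_i,q_i)$ from $K'\times K'$. The $2s$ draws are distinguished by their indices and may coincide as elements. Let $Z$ consist of the drawn elements and $*$. Call the sample *clean* if:

- no set formed by $*$ and one or two draws is discordant;
- in the thick case, no set formed by three different draws is discordant.

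The sample fails to be clean with probability at most
$$324s^2\delta+64s^3\sqrt\delta\le400\delta^{1/8}.$$

A variant *passes the test* $(p,q)$ if it agrees with $V$ on $\{x,p,*\}$ and, in the thick case, on $\{x,p,q\}$. Its *failure rate* is the proportion of tests in $K'\times K'$ that it fails.

A *candidate* is specified by a side $\sigma$ and two symbols $a,b$, each a draw or $*$. It is obtained by deleting $x$ from $U$ and attaching it, on side $\sigma$, as the sibling of the smallest cluster containing $a$ and $b$. There are at most $18s^2$ specifications.

For each specification, at least $s-2$ sampled pairs involve neither of the draws $a,b$. We call these its *free* tests. They are independent of the candidate. Hence the probability that some candidate has failure rate above $s^{-1/2}$ and passes all its free tests is at most
$$18s^2(1-s^{-1/2})^{s-2}.$$
Both displayed bounds tend to zero with $\delta$. For $\delta_1$ small enough, we can therefore fix a clean sample with no such candidate.

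*A candidate passing its free tests.* In $V|(Z\cup\{x\})$, let $P$ be the sibling cluster of $x$, and let $\sigma$ be the side of $x$. Choose $a,b$ so that $P$ is the smallest cluster of $V|Z$ containing them, with $b=*$ if $*\in P$. Let $U'$ be the corresponding candidate. We apply Proposition 2 to $V|Z$ and to $U$ with $x$ deleted. Let $(p,q)$ be a free test.

In the thick case, the trace on $\{x,p,q\}$ is determined by the trace on $\{a,p,q\}$ and, if $a\ne b$, by those on $\{a,b,p\}$ and $\{a,b,q\}$. These agree in $U$ and $V$ because the sample is clean.

Now consider $\{x,p,*\}$ and $\{x,*\}$, whether or not the window is thick. If $b=*$, all the traces needed in Proposition 2 involve $*$, so they agree. If $b\ne *$, then $*\notin P$. Agreement on $\{a,b,*\}$ shows that $*$ also lies outside the cluster used for $U'$. Only the traces on $\{a,p,*\}$ and $\{a,*\}$ are then needed, and they agree.

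Thus $U'$ agrees with $V$ on $\{x,*\}$ and passes its free tests. Its failure rate $\gamma$ is at most $s^{-1/2}\le2\delta^{1/16}$.

*Counting.* Expand $H$ again. There is no disagreement on sets formed by $x$ and elements of $H$. There are at most $\gamma\ell|H|$ disagreements on sets $\{x,p,z\}$ with $p\in K'$ and $z\in H$. Among subsets of $K$ containing $x$, there are at most $\gamma\ell^2$ in the thick case, and at most $\ell^2<\sqrt\delta\,\ell m$ otherwise. The total is at most $(\gamma+\sqrt\delta)\ell m\le3\delta^{1/16}\ell m$. □

The second lemma says that, when all degrees are small, a slight change of $V$ splits the comparison into independent smaller windows.

**Lemma 3** *Suppose $0<\delta\le\delta_1$, and put $\mu=\max_{x\in K}\deg(x)$. There are a hierarchy $V'$, at most three windows $W_i$ of $U$, and variants $V_i$ of $U$ in $W_i$ such that*
$$\sum_i\mathrm{vol}(W_i)\le\tfrac23\mathrm{vol}(W),\qquad \Delta(V,V')\le6000\,\delta\ell\mu,\tag{1}$$
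$$\Delta(U,V')=\sum_i\Delta(U,V_i),\qquad c(U)-c(V')=\sum_i\bigl(c(U)-c(V_i)\bigr).\tag{2}$$

*Proof:* *Balanced forks.* If $H\neq\emptyset$, call *spine* the path of $U$ from $S$ down to $H$. Otherwise the spine descends from $S$ to a leaf, always entering a largest child. Number $K$ as $y_1,\dots,y_\ell$ so that each cluster of the spine meets $K$ in an initial segment.

Take an integer $j$ with $\ell/3\le j\le2\ell/3+1$. There are at least $\ell/3$ choices. Let $A$ be the largest cluster of the spine not containing $y_j$. It exists also when $H$ is empty, because $D\ge1$ then forces $\ell^3\ge648$, so that $j>1$. Let $B$ be the sibling of $A$, and put $C=A\cup B$ and $O=S\setminus C$. Then $y_j\in B$, and
$$|C|\ge m/3,\quad |A|\ge m/6,\quad |B|\le 2m/3,\quad |O|\le2\ell/3,\quad|A\setminus H|\le2\ell/3.$$
The first three bounds follow from $H\subseteq A$ if $H\ne\emptyset$, and from $|C|\ge j$ and $|A|\ge|B|$ otherwise. The last two follow from the numbering.

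Let the $W_i$ be $(O,C)$, $(A\setminus H,H)$ and $(B,\emptyset)$, omitting those with empty first member. They are windows of $U$. Their parameters satisfy $\sum\ell_i=\ell$ and $\ell_im_i\le\frac23\ell m$. This proves the volume bound.

*Choice of the fork.* There are at least $\ell m/18$ pairs $(y,z)$ with $y=y_j$ as above and $z$ in the corresponding set $A$. By (F1), we can choose one for which
$$R=\{x\in S:\{x,y,z\}\text{ is discordant}\}$$
has size $r\le108D/(\ell m)=108\delta\ell\le m/6$.

If $\{y,z\}$ were discordant, (F2) would give $C\subseteq R$, which is impossible. So $\{y,z\}$ is not discordant, and $y,z\notin R$. A non-empty $H$ is a cluster of both hierarchies, so $R$ contains all of it or none of it. As $r<|H|$ in that case, we always have $R\subseteq K$.

For $x\notin R$, the trace on $\{x,y,z\}$ is the same in $U$ and $V$. It tells whether $x$ lies below the lowest common ancestor of $y$ and $z$, and on which side. Consequently $C\setminus R$ is a cluster of $V|(S\setminus R)$, with children $A\setminus R$ and $B\setminus R$ in the same order as in $U$.

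*Construction of $V'$.* Take $w\in C\setminus R$. In $V|(O\cup\{w\})$, replace the leaf $w$ by a node with subtrees $V|A$ and $V|B$, ordered as in $U$. Substituting the result for $U|S$ gives $V'$. By the preceding paragraph,
$$V'|(S\setminus R)=V|(S\setminus R).\tag{3}$$

The hierarchy $V'$ makes one replacement in each window $W_i$. Let $V_i$ make that replacement alone. No small set belongs to two of these windows. Moreover, $V'$ agrees with $V_i$ on the sets of $W_i$, and with $U$ on the sets belonging to none of them. This proves (2).

*Choice of $w$.* Suppose $V'[t]\neq V[t]$. Then $t\subseteq S$, and $t$ meets $R$ by (3). At most $r\mu$ such sets are discordant for $U$ and $V$. The others satisfy $V[t]=U[t]\ne V'[t]$, and we call them *new*.

A new set $t$ is not contained in $A$, $B$ or $O$, since $V'$ agrees with $V$ there. Nor is it a subset of $C$ meeting both $A$ and $B$, since $V'$ agrees with $U$ on such sets. Hence it meets both $O$ and $C$. As $C$ is a cluster of $U$ and of $V'$, the set $(t\cap O)\cup\{w\}$ is discordant for $U$ and $V$.

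Choose $a\in t\cap C$ and write $t\setminus\{a\}=\{p,q\}$, possibly with $p=q$. Then $\{p,q,w\}$ is discordant. This has just been shown if $|t\cap C|=1$, and it follows from (F2) if $|t\cap C|=2$.

Since $t$ meets $R$, we may assume that $a\in R$ or $p\in R$. The number of new sets is therefore at most
$$r\,\#\{(p,q):\{p,q,w\}\text{ discordant}\}+m\,\#\{(p,q):p\in R,\ \{p,q,w\}\text{ discordant}\}.$$
Summed over $w$, this is at most $6rD+3mr\mu\le9mr\mu$, because $D\le\ell\mu$. There are at least $m/6$ choices of $w$, so one of them gives at most $54r\mu$ new sets. For that choice, $\Delta(V,V')\le55r\mu\le6000\,\delta\ell\mu$. □

**Theorem 2** *There is an absolute constant $\kappa>0$ such that, for every cost system and every $0<\varepsilon\le1$, each $\kappa\varepsilon^{33}$-stable hierarchy $U$ satisfies*
$$c(U)\le c(V)+2\varepsilon\,\Delta(U,V)\quad\text{for all hierarchies }V\text{ on }E.$$

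*Proof:* Put $\delta_0=\delta_1(\varepsilon^2/10^7)^{16}$ and $\eta=\varepsilon\delta_0/2$. Then $\eta=\kappa\varepsilon^{33}$ with $\kappa$ absolute. Define a concave function $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(\delta)=\varepsilon\Bigl(2-\min\bigl\{1,(\delta/\delta_0)^{1/16}\bigr\}\Bigr),$$
and put $\Phi(D,v)=v\,\varphi(D/v)$. This function has three properties.

(a) It vanishes at $D=0$, and its slope in $D$ lies between $\varepsilon$ and $2\varepsilon$.

(b) By concavity, $\sum_i\Phi(D_i,v_i)\le\Phi(\sum_iD_i,v)$ whenever $\sum_iv_i\le v$.

(c) If $\delta=D/v\le2\delta_0/3$, then
$$\Phi(D,v)-\Phi(D,\tfrac23v)=\tfrac{16}{17}\Bigl((\tfrac32)^{1/16}-1\Bigr)\varepsilon D\Bigl(\frac{\delta}{\delta_0}\Bigr)^{1/16}\ge\frac{200000\,D\delta^{1/16}}{\varepsilon}.$$

We prove that every variant $V$ in a window $W$ of $U$ satisfies
$$c(U)-c(V)\le\Phi(D,v),\qquad\text{where }D=\Delta(U,V),\ v=\mathrm{vol}(W).\tag{4}$$
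The theorem then follows from (a), with $W=(E,\emptyset)$.

We use induction on $v$ and, for fixed $v$, on $D$. The case $D=0$ is trivial. Otherwise put $\delta=D/v$ and $e=3\delta^{1/16}\ell m$.

*Case 1: $\delta>2\delta_0/3$.* Stability gives $c(U)-c(V)\le\eta v\le\varepsilon D\le\Phi(D,v)$.

*Case 2: $\delta\le2\delta_0/3$, and some $x\in K$ has $\deg(x)\ge3e/\varepsilon$.* Lemma 2 gives a hierarchy $U'$, obtained from $U$ by moving $x$, that imitates $V$. The same lemma with $U$ and $V$ exchanged gives a variant $V'$, obtained from $V$ by moving $x$, that imitates $U$.

Let $c^x$ denote the cost summed over the sets containing $x$. Stability gives $c^x(U)\le c^x(U')$, so
$$c^x(V')\le c^x(U)+e\le c^x(U')+e\le c^x(V)+2e.$$
Thus $c(V')\le c(V)+2e$. Also
$$\Delta(U,V')\le D-\deg(x)+e\le D-2e/\varepsilon.$$
The induction hypothesis and (a) give $c(U)-c(V')\le\Phi(D,v)-2e$, and (4) follows.

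*Case 3: $\delta\le2\delta_0/3$, and $\deg(x)<3e/\varepsilon$ for all $x\in K$.* Apply Lemma 3. By (1),
$$N:=\Delta(V,V')\le54000\,D\delta^{1/16}/\varepsilon.$$
We have $c(V')\le c(V)+N$ and $\Delta(U,V')\le D+N$. The windows $W_i$ have smaller volume, so the induction hypothesis applies to the $V_i$. Using (2), and then (b), (a) and (c), we obtain
$$c(U)-c(V)\le N+\Phi(D+N,\tfrac23v)\le3N+\Phi(D,\tfrac23v)\le\Phi(D,v).\qquad\square$$

**Theorem 3** *Let $0<\varepsilon\le1$, and let $c$ be a separating cost system whose values are multiples of $1/L$, for a positive integer $L$. With $\eta=\kappa(\varepsilon/12)^{33}$, Algorithm ADH returns a hierarchy of cost at most $1+\varepsilon$ times the minimum. Its deterministic running time is $L^{O(1)}n^{\mathrm{poly}(1/\varepsilon)}$. A randomized version succeeds with probability at least $3/4$ in time $2^{\mathrm{poly}(1/\varepsilon)}(nL)^{O(1)}$.*

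*Proof:* Each replacement lowers the cost by at least $1/L$, so there are $O(Ln^3)$ rounds. Lemma 1 gives the time bounds. In the randomized version, repeat each call to that lemma $O(\log(nL))$ times and keep the best result. All calls then succeed with probability at least $3/4$.

Let $U$ be the stable output and $V$ an optimal hierarchy. Separation gives $\Delta(U,V)\le2(c(U)+c(V))$. By Theorem 2, applied with $\varepsilon/12$,
$$c(U)\le c(V)+\tfrac\varepsilon3\bigl(c(U)+c(V)\bigr).$$
Hence $c(U)\le\frac{3+\varepsilon}{3-\varepsilon}\,c(V)\le(1+\varepsilon)c(V)$. □

**Corollary 1** *Theorems 2 and 3 also hold for undirected rooted binary trees, with unordered forks. The following problems therefore have deterministic polynomial-time approximation schemes:*

1. *minimum rooted triplet inconsistency, for inputs with at least one triplet on every three elements;*
2. *finding a binary hierarchy that minimizes the sum of its distances $\Delta$ to given binary hierarchies on $E$, in the directed or the undirected case.*

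*Proof:* Repeat Proposition 2 and the proofs of this section with unordered forks, omitting the sides. A pair then has a single fork and is never discordant, so (F1) and (F2) remain true. The only use of a left-to-right order is the marking in Lemma 1, where any plane drawing of $V$ will do.

For 1, we may restrict to binary trees, since refining a tree preserves the triplets it displays. Give pairs cost zero. For a triple $t$, let $c_t(f)$ be half the number of input triplets on $t$ different from $f$. These costs lie in $\{0,\frac12,1\}$, and density makes them separating.

For 2, let $c_t(f)$ be the proportion of the given hierarchies whose trace on $t$ differs from $f$. This system is separating too. □

**Theorem 4** *Let $0<\varepsilon\le1$. To every table $d$ on $n$ elements, Algorithm ADH associates, deterministically and in time $n^{\mathrm{poly}(1/\varepsilon)}$, a complete directed binary hierarchy $U$ such that:*

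1. *$\mathrm{err}_d(U)\le(1+\varepsilon)\,\mathrm{opt}(d)$;*
2. *$\Delta(U,T)\le(2+\varepsilon)\,\mathrm{err}_d(T)$ for every hierarchy $T$ on $E$;*
3. *if $\mathrm{opt}(d)=0$, then $U$ is the unique hierarchy without error, and $\nu$ is a strict valuation of it;*
4. *if $d$ is a directed ultrametric, then 3 applies, and $d(x,y)=\nu(X,Y)$ for every fork $(X,Y)$ of $U$ and all $(x,y)\in X\times Y$.*

*Unless P = NP, no algorithm achieves 1 in time polynomial in both $n$ and $1/\varepsilon$.*

*Proof:* Statement 1 is Theorem 3 with $c=\mathrm{err}_d$ and $L=1$. A set discordant for $U$ and $T$ is an error of at least one of them, which gives 2. Statements 3 and 4 follow from 1 and Proposition 3. Finally, $\mathrm{opt}(d)$ is an integer below $n^3$, so taking $\varepsilon=n^{-3}$ computes it exactly. The last assertion thus follows from Theorem 1. □

Statement 4 recovers Theorem 5 of [18].

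## 5 Conclusion and further work

The construction of a directed binary hierarchy extends from directed ultrametrics to arbitrary tables. The order and the tree are found together, and for each fixed ε the number of errors is within a factor 1 + ε of the minimum. The same argument handles dense rooted triplets and medians of binary hierarchies.

The result has three limits. First, the dependence on ε is far too large for practical use, and we have not tried to optimize it. Second, the criterion is ordinal: it does not bound numerical differences between a general table and a valuation. Third, the direction inside the two-element component of a triple is counted once, as a pair. Counting it again in every triple would give a different objective, which our proof does not cover.

## References

[1] A. V. Aho, Y. Sagiv, T. G. Szymanski and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM Journal on Computing*, 10, 1981.

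[2] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20, 2006.

[3] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.

[4] J. Byrka, S. Guillemot and J. Jansson. New results on optimizing rooted triplets consistency. *Discrete Applied Mathematics*, 158, 2010.

[5] G. Carlsson, F. Mémoli, A. Ribeiro and S. Segarra. Hierarchical quasi-clustering methods for asymmetric networks. In *ICML*, 2014. arXiv:1404.4655.

[6] P. Charbit, S. Thomassé and A. Yeo. The minimum feedback arc set problem is NP-hard for tournaments. *Combinatorics, Probability and Computing*, 16, 2007.

[7] M. Charikar and R. Gao. Improved approximations for ultrametric violation distance. In *SODA*, 2024. arXiv:2311.04533.

[8] V. Cohen-Addad, C. Fan, E. Lee and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In *FOCS*, 2022. arXiv:2208.13920.

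[9] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

[10] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

[11] R. Gras and P. Kuntz. Discovering R-rules with a directed hierarchy. *Soft Computing*, 10, 2005.

[12] S. Guillemot and M. Mnich. Kernel and fast algorithm for dense triplet inconsistency. *Theoretical Computer Science*, 494, 2013.

[13] M. Hellmuth, P. F. Stadler and N. Wieseke. The mathematics of xenology: di-cographs, symbolic ultrametrics, 2-structures and tree-representable systems of binary relations. *Journal of Mathematical Biology*, 75, 2017.

[14] T. Jiang, P. Kearney and M. Li. A polynomial time approximation scheme for inferring evolutionary trees from quartet topologies and its application. *SIAM Journal on Computing*, 30, 2001.

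[15] S. C. Johnson. Hierarchical clustering schemes. *Psychometrika*, 32, 1967.

[16] M. Karpinski and W. Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. arXiv:0911.2214, 2009.

[17] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

[18] I.-C. Lerman and P. Kuntz. Directed binary hierarchies and directed ultrametrics. INRIA Research Report 6815, version 2, 2009.

[19] C. Paul, A. Perez and S. Thomassé. Linear kernel for Rooted Triplet Inconsistency and other problems based on conflict packing technique. *Journal of Computer and System Sciences*, 82, 2016.
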